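# Eliciting information for decision making when the principal randomizes over a shortlist

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal asks a risk-neutral expert to forecast the outcomes of finitely many actions, takes one of them, and pays him after observing one of finitely many outcomes. Oesterheld and Conitzer showed that if she always takes the action with the highest reported expected utility, proper scoring rules amount to selling shares in her project. They reveal only a best action and its expected utility.

We extend this result to principals who randomize over a shortlist of the best reported actions. The length of the list may be any function of the sorted expected utilities, subject to a mild condition at ties. For every such rule, we determine exactly which profiles of expected utilities a proper scoring rule can be guaranteed to tell apart. One scoring rule makes all of these distinctions, and it also elicits entire forecasts for an explicit set of actions. With two outcomes, or for a class of cutoff rules that includes the usual shortlists, no proper scoring rule elicits more at any belief. Finally, we give a necessary and sufficient condition on the shortlist for the characterization by shares to hold on all finite outcome sets.

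**Keywords:** proper scoring rules, decision scoring rules, randomized decision rules, principal-expert problems

## 1 Introduction

A company must choose one of several product designs and pays a consultant to forecast how each would fare. Only the forecast for the chosen design can be checked. To keep the consultant honest about the others, the company is prepared to draw lots among the promising designs. It is not prepared to risk building a hopeless one. What can it learn in this way? Does every design in the lottery come with an honest forecast? Can the lottery be useless?

The two extreme cases are understood. If the principal always takes a best reported action, she can elicit that action and its expected utility and nothing further, and the proper scoring rules sell the expert shares in her project (Oesterheld and Conitzer, 2019, Theorem 3). If she gives positive probability to every action, she can elicit all forecasts (Chen and Kash, 2011; Chen et al., 2014).

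We treat the rules in between. The principal randomizes over the best reported actions, and their number is an arbitrary function of the sorted expected utilities. We impose a condition at ties, but neither continuity nor monotonicity.

Our main result, Theorem 6, uses a finite recursion to partition the profiles of expected utilities into *pools*. A single proper scoring rule reveals the pool, together with the entire forecasts for certain *leading* actions. No proper scoring rule can guarantee to distinguish two profiles in the same pool. For each of the following rules, the theorem settles what can be elicited at every belief.

- Suppose the principal randomizes over the best $K$ of $n>K$ actions. Absent ties, she can elicit the first $K-1$ forecasts entirely, but only the mean of the $K$-th.
- Suppose she randomizes over the actions that are less than $\varepsilon$ worse than the best. Then she can elicit the entire forecast for every action she might take.
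- Suppose she randomizes over all actions that are at least average, of which there may be $n-1$ even without ties. Then she can elicit no more than if she did not randomize.

The last case is an instance of Theorem 7, which identifies exactly the shortlists for which the characterization by shares holds on all finite outcome sets. Section 2.6 compares our results with earlier work.

### 1.1 General notation

We write $\Delta(\Omega)$ for the distributions over $\Omega$, and
$$W_r=\{x\in[0,1]^r : x_1\ge\dots\ge x_r\}.$$
A vector is *tie-free* if its entries are distinct. Its first $r$ entries are denoted $x_{\le r}$. When a function on $W_r$ is applied to a longer vector $x$, it is evaluated at $x_{\le r}$. The supremum of the empty set is $-\infty$.

We use the following standard fact. A supremum of affine functions that is finite on a polytope is continuous on that polytope (Rockafellar, 1970, Theorem 10.2).

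## 2 Eliciting with a shortlist

### 2.1 Setting

There is a set $A$ of $n\ge2$ actions and a finite set $\Omega$ of outcomes. The principal's utility $u:\Omega\to[0,1]$ is normalized so that $u(\omega_L)=0$ and $u(\omega_H)=1$ for two fixed outcomes. The *mean* of a forecast $\rho\in\Delta(\Omega)$ is $\mu(\rho)=\mathbb E_\rho[u]$. The *two-point* forecast $\tau_t$ puts probability $t$ on $\omega_H$ and the rest on $\omega_L$.

Beliefs $P$ and reports $Q$ range over $\Delta(\Omega)^A$. The *profile* $x(P)\in W_n$ lists the means $\mu(P_a)$ in decreasing order. After receiving $Q$, the principal takes action $a$ with probability $D_a(Q)$. The actions with $D_a(Q)>0$ form the *shortlist*.

**Definition 1.** A *length function* is a map $k:W_n\to\{1,\dots,n\}$ such that every $y\in W_n$ is a limit of tie-free profiles $y'$ with $k(y')\le k(y)$. We call $D$ a *shortlist rule* with length function $k$ if the shortlist of each $Q$ consists of $k(x(Q))$ actions with the highest reported means.

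The condition on $k$ says that an exact tie never shortens the list. Tie-breaking and the probabilities on the list may depend on the report in any way. From now on we fix a shortlist rule. For each report we also fix a *ranking* $b_1,\dots,b_n$ of the actions by reported mean, with the shortlist first.

**Definition 2.** A *decision scoring rule* (DSR) pays $s(Q,a,\omega)\in\mathbb R$ when $Q$ is reported, $a$ is taken and $\omega$ occurs. The expected score under belief $P$ is
$$\ell_Q(P)=\sum_a D_a(Q)\sum_\omega P_a(\omega)\,s(Q,a,\omega).$$
The DSR is *proper* if $\ell_Q(P)\le\ell_P(P)$ for all $P$ and $Q$. Its *value* is then $G(P)=\ell_P(P)$, and $Q$ is *optimal* for $P$ if $\ell_Q(P)=G(P)$.

The value is a finite supremum of affine functions, so it is convex and continuous. Each $\ell_Q$ depends only on the forecasts for the shortlist of $Q$. Conversely, every family of affine functions with this property comes from a DSR: write $\ell_Q$ as a sum of expectations, one per shortlisted action, and divide the payments for $a$ by $D_a(Q)$. This device is due to Chen and Kash (2011). We will therefore specify DSRs through their functions $\ell_Q$.

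We next define the objects that appear in the characterization. They depend only on $k$. For $r=2,\dots,n$, let
$$R_r=\text{closure of }\{y_{\le r}: y\in W_n,\ k(y)<r\}.$$
This set records when the $r$-th best action can be left off the list. By Definition 1, using only tie-free $y$ gives the same closure.

An *offer of rank $r$* is an affine function $B(x)=c+w\cdot x$ on $W_r$ whose weights lie in the cone
$$C_r=\{w: w_1\ge\dots\ge w_r\ge0\}\quad(r<n),\qquad C_n=\{w: w_1\ge\dots\ge w_n\}.$$
One can think of it as $w_i$ shares in the $i$-th best action, for $i=1,\dots,r$, sold together at price $-c$. Padding with zero weights turns an offer into one of higher rank.

For $p\in W_j$, set $F_j(p)=\{p\}$. For $r=j+1,\dots,n$, set
$$
\begin{aligned}
Z_r(p)&=\{z\in R_r: z_{\le r-1}\in F_{r-1}(p)\},\\
F_r(p)&=\Big\{x\in W_r: x_{\le j}=p,\ \ w\cdot x\le\sup_{z\in Z_r(p)}w\cdot z\ \text{ for all }w\in C_r\Big\}.
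\end{aligned}\tag{1}
$$
The first line appends an action that can be left off the list. The second adds every extension of $p$ that no offer can single out from the vectors so obtained.

**Definition 3.** The *depth* $\kappa(x)$ of $x\in W_n$ is the least $j$ with $x\in F_n(x_{\le j})$. For $j=\kappa(x)$, we use the following terms.

- The *pool* of $x$ is $\Pi(x)=F_n(x_{\le j})$.
- The profile $x$ is *direct* if $x_{\le r}\in R_r$ for all $r>j$.
- It is *contested* if $j<n$ and $(x_1,\dots,x_j,x_j)\in R_{j+1}$.
- At a belief $P$ with profile $x$, action $a$ is *leading* if $\mu(P_a)>x_j$, or if $\mu(P_a)=x_j$ and $x$ is not contested.

We have $Z_r(p)\subseteq F_r(p)$, and $x_{\le r}\in R_r$ whenever $r>k(x)$. Hence $\kappa(x)\le k(x)$. Section 2.5 shows that the gap can be large.

### 2.2 What no scoring rule can reward

Fix a proper DSR. For $T\subseteq A$, let $m_T(P_T)$ be the minimum of $G$ over all beliefs that agree with $P$ on $T$. This function is continuous. If the shortlist of $Q$ is contained in $T$, then
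$$\ell_Q(P)\le m_T(P_T)\le G(P)\quad\text{for all }P.\tag{2}$$
We will pass to limits using a simple observation: if $t_i\to\mu(\rho)$ in $[0,1]$, then there are forecasts $\rho_i\to\rho$ with means $t_i$. They are obtained by mixing $\rho$ with $\tau_0$ or $\tau_1$.

**Lemma 1.** *Let $|T|=r\ge2$, and suppose the sorted means of $P_T$ lie in $R_r$. If $a$ has the lowest mean in $T$, then $m_T(P_T)=m_{T\setminus\{a\}}(P_{T\setminus\{a\}})$.*

**Proof.** By continuity, we may assume that the sorted means are $y_{\le r}$ for a tie-free $y$ with $k(y)<r$. Complete $P_T$ to a belief $P$ with profile $y$. Its shortlist lies in $T\setminus\{a\}$, so (2) gives
$$G(P)=\ell_P(P)\le m_{T\setminus\{a\}}(P_{T\setminus\{a\}})\le m_T(P_T)\le G(P).\qquad\square$$

The next lemma explains the form of recursion (1). We use it in both directions of the characterization.

**Lemma 2.** *Let $p\in W_j$. For $r=j,\dots,n$, let $\varphi_r$ be a function on $\{x\in W_r:x_{\le j}=p\}$. Suppose that for each $r>j$, $\varphi_r$ is a supremum of offers of rank $r$, and that $\varphi_r\le\varphi_{r-1}$ at the points of its domain in $R_r$. Then $\varphi_r\le\varphi_j(p)$ on $F_r(p)$.*

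**Proof.** The case $r=j$ is trivial. For $r>j$, let $x\in F_r(p)$ and let $B$ be one of the offers defining $\varphi_r$. By (1) and induction,
$$B(x)\le\sup_{Z_r(p)}B\le\sup_{Z_r(p)}\varphi_r\le\sup_{F_{r-1}(p)}\varphi_{r-1}\le\varphi_j(p).\qquad\square$$

**Lemma 3.** *Let $P$ have profile $x$ and depth $j$, and let $T$ be a set of $j$ best actions under $P$. If $x$ is direct, or if all forecasts outside $T$ are two-point, then $G(P)=m_T(P_T)$.*

**Proof.** If $x$ is direct, start from $G=m_A$ and use Lemma 1 to remove the actions outside $T$, worst first. This includes the case $j=n$.

For the other case, number the actions so that $T=\{1,\dots,j\}$ and $\mu(P_i)=x_i$. For $z=(z_{j+1},\dots,z_n)\in[0,1]^{n-j}$, write $\tau_z$ for the corresponding tuple of two-point forecasts. The DSR need not treat actions symmetrically, so we average over the permutations $\pi$ of the entries of $z$:
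$$\bar G(P'_T,z')=\operatorname{avg}_\pi G(P'_T,\tau_{\pi z'}).$$
Call $(Q_T,z)$ *ordered* if $y=(\mu(Q_1),\dots,\mu(Q_j),z)$ is strictly decreasing. Each ordered pair gives an affine function
$$\bar\ell(P'_T,z')=\operatorname{avg}_\pi\,\ell_{(Q_T,\tau_{\pi z})}(P'_T,\tau_{\pi z'}).$$
It satisfies $\bar\ell\le\bar G$, with equality at $(Q_T,z)$.

Let $w_i$ be the coefficient of $z'_i$ in $\bar\ell$. In each permuted report, the action carrying $z_i$ has rank $i$. Hence $w_i=0$ for $i>k(y)$. Swapping $z_i$ and $z_{i+1}$ leaves $\bar G$ unchanged and so cannot increase $\bar\ell$. Thus $(w_i-w_{i+1})(z_i-z_{i+1})\ge0$, which gives $w_{j+1}\ge\dots\ge w_n$.

For $r\ge j$, let $\Theta_r$ be the supremum of the functions $\bar\ell$ with $k(y)\le r$. It is a function on the polytope $\Delta(\Omega)^T\times[0,1]^{r-j}$, and it is either continuous or identically $-\infty$. Put
$$\varphi_r(x_{\le j},z_{j+1},\dots,z_r)=\Theta_r(P_T,z_{j+1},\dots,z_r).$$
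For $r>j$ this is a supremum of offers of rank $r$. Indeed, the weights $w_{j+1},\dots,w_r$ are sorted, and for $r<n$ they are nonnegative because $w_{r+1}=0$. The first $j$ coordinates are fixed, so we may give them any large common weight and adjust the constant.

At an ordered pair with $k(y)<r$, where $r>j$, we have $\Theta_r\le\bar G=\bar\ell\le\Theta_{r-1}$. Taking limits with $Q_T\to P_T$ gives $\varphi_r\le\varphi_{r-1}$ at the points of its domain in $R_r$. Also, $\Theta_n=\bar G$ at ordered pairs and hence at their limits. Lemma 2 and (2) now yield
$$\bar G(P_T,x_{j+1},\dots,x_n)=\varphi_n(x)\le\Theta_j(P_T)\le m_T(P_T).$$
Every term of the average on the left is at least $m_T(P_T)$, so all terms equal it. One of them is $G(P)$. $\square$

### 2.3 What some scoring rule can reward

We build incentives one rank at a time. At rank $r$ we add a random offer that the expert would decline whenever the $r$-th action can be left off the list. The substance of the next lemma is that this procedure leaves no indifference beyond that described by (1).

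**Lemma 4.** *There are continuous convex functions $\Phi_r:W_r\to\mathbb R$, $r=1,\dots,n$, with the following properties. Call rank $r$ "live" at $x$ if $r=1$ or $\Phi_r(x)>\Phi_{r-1}(x)$.*

*(a) For $r\ge2$, $\Phi_r\ge\Phi_{r-1}$, with equality on $R_r$.*

*(b) Each $x\in W_r$ has a supporting offer $L$ of rank $r$, meaning $L\le\Phi_r$ and $L(x)=\Phi_r(x)$. Its coefficients are bounded uniformly in $x$.*

*(c) If $r$ is live at $x\in W_r$, then this $L$ satisfies $L<\Phi_r$ on $W_r\setminus\{x\}$. If also $r<n$, its weights are positive.*

*(d) If $j$ is live at $p\in W_j$ and $r\ge j$, then*
$$F_r(p)=\{x\in W_r:x_{\le j}=p,\ \Phi_r(x)=\Phi_j(p)\}.$$

*(e) The depth of $x\in W_n$ is its last live rank. The pools partition $W_n$, and depth is constant on each pool. If $x$ is uncontested and has depth $j<n$, then $x_{j+1}<x_j$.*

**Proof.** Let $\Phi_1(t)=t+t^2$. Its tangents satisfy (b) and (c).

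For $r\ge2$, let $\mathcal B_r$ be the set of offers $B$ that have weights in the interior of $C_r$ and satisfy $B<\Phi_{r-1}$ on $R_r$. Since $R_r$ is compact, $\mathcal B_r$ is a nonempty open subset of the coefficient space $\mathbb R^{r+1}$. It is closed under lowering the constant term. Draw $B$ from a standard Gaussian conditioned on $\mathcal B_r$, and define
$$\Phi_r(x)=\mathbb E\,\max\{\Phi_{r-1}(x),B(x)\}.\tag{3}$$
This function is continuous and convex and satisfies (a). Because $\mathcal B_r$ is open, $r$ is live at $x$ exactly when $B(x)>\Phi_{r-1}(x)$ for some $B\in\mathcal B_r$.

(b) Let $L'$ be the supporting offer for $\Phi_{r-1}$ at $x_{\le r-1}$. Let $L$ be the expectation of the random offer that equals $B$ if $B(x)>\Phi_{r-1}(x)$ and equals $L'$ otherwise. It supports $\Phi_r$ at $x$, and its coefficient vector has norm at most $\mathbb E\|B\|+\|L'\|$.

(c) If $r<n$ is live, then $B$ is selected with positive probability, so the weights of $L$ are positive.

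Now let $r$ be any live rank, and suppose $L(y)=\Phi_r(y)$ for some $y\ne x$. Then $\Phi_r$ is affine on the segment $[x,y]$. For $M_B=\max\{\Phi_{r-1},B\}$, the quantity
$$M_B(x)+M_B(y)-2M_B\big((x+y)/2\big)$$
is nonnegative, continuous in $B$, and has expectation zero. It therefore vanishes on $\mathcal B_r$, so every $M_B$ is affine on $[x,y]$. Taking $B$ very low shows that $\Phi_{r-1}$ is affine there too.

Since $r$ is live, lowering a constant term gives an offer $B\in\mathcal B_r$ with $B(x)=\Phi_{r-1}(x)$. By openness, we can perturb its slope and then its constant so that $B-\Phi_{r-1}$ takes both signs on $[x,y]$. Then $M_B$ is not affine on the segment, a contradiction.

(d) The inclusion $\subseteq$ follows from (a), (b) and Lemma 2. It holds whether or not $j$ is live.

We prove the other inclusion by induction on $r$, the case $r=j$ being trivial. Let $x\in W_r\setminus F_r(p)$ with $x_{\le j}=p$. We must show $\Phi_r(x)>\Phi_j(p)$, and by (a) we may assume $\Phi_{r-1}(x)=\Phi_j(p)$. By (1), some offer $B_0$ of rank $r$ is positive at $x$ and negative on $Z_r(p)$. Let $L$ be the supporting offer for $\Phi_j$ at $p$, so that
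$$L\le\Phi_j\le\Phi_{r-1}\quad\text{on }W_r.$$

Suppose $z\in R_r$ and $L(z)=\Phi_{r-1}(z)$. Then (c) gives $z_{\le j}=p$, and the induction hypothesis gives $z_{\le r-1}\in F_{r-1}(p)$. Thus $z\in Z_r(p)$ and $B_0(z)<0$. Consequently, $\Phi_{r-1}-L$ is bounded away from zero on the compact set $\{z\in R_r:B_0(z)\ge0\}$. For small $\delta>0$ we obtain
$$L+\delta B_0<\Phi_{r-1}\ \text{ on }R_r,\qquad (L+\delta B_0)(x)>\Phi_{r-1}(x).$$
Both inequalities survive a small move of the weights into the interior of $C_r$. Hence $r$ is live at $x$, as required.

(e) Let $j$ be the last live rank at $x$. Then $\Phi_n(x)=\Phi_j(x)$, so $x\in F_n(x_{\le j})$ by (d). For $i<j$ we have $\Phi_n(x)>\Phi_i(x)$, so the first inclusion in (d) gives $x\notin F_n(x_{\le i})$. Thus $\kappa(x)=j$. By (d), every member of $\Pi(x)$ has the same first $j$ entries and the same last live rank, and so the same pool.

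Finally, if $j<n$, then (d) gives $x_{\le j+1}\in F_{j+1}(x_{\le j})$. Taking $w=(1,\dots,1)$ in (1) and using compactness, we find $t\ge x_{j+1}$ with $(x_{\le j},t)\in R_{j+1}$. If $x$ is uncontested, then $t<x_j$. $\square$

To turn offers into scores, take an offer $L(z)=c+v\cdot z$ of rank $r$ and a report $Q$ with ranking $b_1,\dots,b_n$. Define
$$L^Q(P)=c+\sum_{i\le r}v_i\,\mu(P_{b_i}).$$
This is a permissible expected score for $Q$ if $r\le k(x(Q))$. The weights remain sorted after padding with zeros, so the rearrangement inequality gives
$$L^Q(P)\le L(x(P)),\quad\text{with equality at }P=Q.\tag{4}$$

Such scores involve only means. To reward the rest of a forecast, we give one action a small handicap that depends on its entire distribution.

**Lemma 5.** *Suppose $a$ is leading at $P^\circ$. Then there are a proper DSR with uniformly bounded expected scores and a neighborhood of $P^\circ$ such that, for every $P$ in this neighborhood, every optimal report $Q$ has $Q_a=P_a$.*

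**Proof.** Let $x=x(P^\circ)$, $j=\kappa(x)$ and $p=x_{\le j}$. Put $q=j-1$ if $\mu(P^\circ_a)>x_j$, and $q=j$ otherwise. Choose $\eta\in(0,1)$ and an open neighborhood $N$ of $p$ in $W_j$ such that, for all $y\in W_n$:

1. If $q<n$, then $\mu(P_a^\circ)-\eta>x_{q+1}$.
2. If $y_{\le j}\in N$, then $k(y)\ge j$.
3. If $q<n$, $y_{\le j}\in N$ and $y_{q+1}\ge y_q-\eta$, then $k(y)\ge q+1$.

Condition 1 can be met by the choice of $q$ and Lemma 4(e). Condition 2 is vacuous for $j=1$. For $j\ge2$, rank $j$ is live at $p$, so $p$ lies outside the closed set $R_j$. Condition 3 follows from condition 2 if $q=j-1$. If $q=j<n$, it can be met because $x$ is uncontested, so that $(p,x_j)$ lies outside the closed set $R_{j+1}$.

Define
$$g_a(\rho)=\mu(\rho)-\eta\Big(1-\sum_\omega\rho(\omega)^2\Big),\qquad g_b=\mu\ \ (b\ne a),\qquad \Gamma(P)=\max_{|U|=q}\sum_{b\in U}g_b(P_b).$$
The function $g_a$ is strictly convex and lies between $\mu-\eta$ and $\mu$. Also, $1\le\Gamma+2\le n+2$.

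Let $L$ be the supporting offer for $\Phi_j$ at $p$. By Lemma 4(c) and compactness, there is a $\delta>0$ with $\Phi_j-L\ge\delta(n+2)$ outside $N$. We construct a DSR with value
$$G(P)=\max\big\{\Phi_j(x(P)),\ L(x(P))+\delta(\Gamma(P)+2)\big\}.\tag{5}$$
Let $Q$ be a report with profile $y$.

*Case 1: the first term of (5) attains the maximum at $Q$.* Put $i=\min\{j,k(y)\}$, so that $\Phi_j(y)=\Phi_i(y)$ by Lemma 4(a). Let $M$ be the supporting offer for $\Phi_i$ at $y_{\le i}$, and set $\ell_Q=M^Q$.

*Case 2: the second term is strictly larger at $Q$.* Then $y_{\le j}\in N$, so the first $j$ actions in the ranking are shortlisted. We claim that some set $U$ attaining $\Gamma(Q)$ is shortlisted too.

The first $q$ actions attain $\Gamma(Q)$ unless they include $a$, $q<n$, and $g_a(Q_a)<y_{q+1}$. In that event, replacing $a$ by $b_{q+1}$ gives a maximizing set. Moreover, $y_{q+1}>g_a(Q_a)\ge y_q-\eta$, so $b_{q+1}$ is shortlisted by condition 3. This proves the claim. With $t_b$ the tangent to $g_b$ at $Q_b$, set
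$$\ell_Q(P)=L^Q(P)+\delta\Big(2+\sum_{b\in U}t_b(P_b)\Big).$$

In both cases, $\ell_Q$ depends only on shortlisted actions and is bounded uniformly in $Q$. By (4) and convexity, $\ell_Q\le G$, with equality at $Q$. The DSR is therefore proper.

For $P$ near $P^\circ$, the second term of (5) is strictly larger than the first. By condition 1, every set attaining $\Gamma(P)$ also contains $a$. A report in Case 1 earns at most the first term, so an optimal report falls under Case 2. Its set $U$ must attain $\Gamma(P)$, and so $a\in U$ and $t_a(P_a)=g_a(P_a)$. Strict convexity gives $Q_a=P_a$. $\square$

### 2.4 Characterization

**Theorem 6.** *Fix any finite outcome set and any shortlist rule.*

*(i) There is a proper DSR with the following property. Let $P$ be any belief, with profile $x$ and depth $j$, and let $Q$ be any report that is optimal for $P$. Then*

- *the profile of $Q$ lies in $\Pi(x)$;*
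- *the first $j$ actions in the ranking of $Q$ have true and reported means $x_1,\dots,x_j$;*
- *$Q_a=P_a$ for every leading action $a$.*

*(ii) Take any proper DSR, any belief $P$ with profile $x$ and depth $j$, and any set $T$ of $j$ best actions under $P$. Then a single report is optimal for all beliefs $P'$ such that*

- *the profile of $P'$ lies in $\Pi(x)$;*
- *$\mu(P'_a)=\mu(P_a)$ for all $a\in T$;*
- *$P'_a=P_a$ for every action $a$ that is leading at $P$;*
- *the profile of $P'$ is direct, or the forecasts of $P'$ outside $T$ are two-point.*

*In particular, two profiles lie in different pools if and only if there is a proper DSR under which beliefs with these two profiles never share an optimal report.*

The last condition in (ii) is automatic if there are two outcomes or if all profiles are direct. In those cases the two parts match at every belief. Section 2.5.3 shows that the condition cannot be dropped in general.

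**Proof.** (i) For a report $Q$ with profile $y$ and depth $i$, let $L$ be the supporting offer for $\Phi_i$ at $y_{\le i}$, and set $\ell^0_Q=L^Q$. This is permissible because $i\le k(y)$. For a belief $P$ with profile $x$,
$$\ell^0_Q(P)\le L(x)\le\Phi_i(x)\le\Phi_n(x).\tag{6}$$
Equality holds throughout if $Q=P$, by Lemma 4(e). So $\ell^0$ is proper.

For each action $a$, countably many of the neighborhoods in Lemma 5 cover the beliefs at which $a$ is leading. List the associated DSRs, for all actions, as $\ell^1,\ell^2,\dots$, and scale them so that $|\ell^m_Q(P)|\le1$. Define
$$\ell^*=\ell^0+\sum_{m\ge1}2^{-m}\ell^m.$$
Honesty is optimal for every summand. Hence $\ell^*$ is proper, and a report that is optimal for $\ell^*$ is optimal for every summand.

Let $Q$ be such a report for $P$. Lemma 5 gives the third claim. Next, equality holds throughout (6). Lemma 4(c) gives $x_{\le i}=y_{\le i}$, and Lemma 4(d) gives $x\in\Pi(y)$. By Lemma 4(e), $i=j$ and the first claim follows.

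For the second claim, if $j=n$ then all actions are leading and $Q=P$. So let $j<n$. The actions with true mean above $x_j$ are reported honestly, and $x$ and $y$ have equally many entries above $x_j$. These actions therefore fill the first places of the ranking, with the correct means. Each remaining $b_r$ with $r\le j$ has true mean at most $x_j=x_r$. Since $L$ has positive weights and $L^Q(P)=L(x)$, each has true mean exactly $x_r$.

(ii) We first show that $m_T(P_T)$ is unchanged when the forecast for a non-leading $a\in T$ is replaced by another with the same mean. Such an action has mean $x_j$, and $x$ is contested. Pick $b\notin T$ and give it the forecast $\tau_{x_j}$. The sorted means on $T\cup\{b\}$ then lie in $R_{j+1}$, and both $a$ and $b$ have the lowest mean. Applying Lemma 1 to each gives, at these forecasts,
$$m_T=m_{T\cup\{b\}}=m_{(T\cup\{b\})\setminus\{a\}}.\tag{7}$$
The last expression does not involve the forecast for $a$.

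Let $\mathcal C$ be the set of beliefs described in (ii), and put $c=m_T(P_T)$. By the previous paragraph, $m_T(P'_T)=c$ throughout the convex hull of $\mathcal C$. Hence $G\ge c$ on the hull. Each $P'\in\mathcal C$ has depth $j$ and has $T$ as a set of $j$ best actions, so Lemma 3 gives $G(P')=c$. By convexity, $G=c$ on the whole hull.

Let $Q$ be a relative interior point of the hull. The affine function $\ell_Q$ is at most $c$ on the hull and equals $c$ at $Q$, so it equals $c$ on the whole hull. Thus $Q$ is optimal for every $P'\in\mathcal C$.

For the final statement, the DSR in (i) separates different pools because pools are disjoint. For two profiles in one pool, apply (ii) to the two-point beliefs that have these profiles and order the actions in the same way. $\square$

### 2.5 Interpretation and special cases

#### 2.5.1 When only shares can be sold

We can now determine the exact reach of the characterization by shares.

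**Theorem 7.** *For a length function $k$, the following are equivalent.*

*(a) For every finite outcome set and every shortlist rule with length function $k$, every proper DSR has a value of the form $G(P)=h(\max_a\mu(P_a))$.*

*(b) $R_n=W_n$, and $(t,\dots,t)\in R_r$ for all $t\in[0,1]$ and $r=2,\dots,n$.*

*If these hold, then $h$ is convex and non-decreasing. Moreover, let $Q$ be a report whose forecasts have full support and whose unique best action $a$ has mean $\hat\mu$. Then for some subgradient $f(Q)$ of $h$ at $\hat\mu$ and all outcomes $(\omega_b)_{b\in A}$,*
$$\sum_bD_b(Q)\,s(Q,b,\omega_b)=f(Q)\,\big(u(\omega_a)-\hat\mu\big)+h(\hat\mu).\tag{8}$$

**Proof.** "(b)⇒(a)". Let $a$ be a best action under $P$, with mean $t$. Since $R_n=W_n$, Lemma 1 shows that replacing the forecast for a worst action cannot lower $G$. Repeatedly replace a worst forecast by $\tau_t$, as long as its mean is below $t$. This yields a belief $P'$ with all means equal to $t$ and with $P'_a=P_a$. Repeated use of Lemma 1 at constant vectors gives
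$$G(P)\le G(P')=m_{\{a\}}(P_a)\le G(P).$$
As in (7), $m_{\{a\}}(\rho)=m_{\{b\}}(\rho')$ whenever $a\ne b$ and both forecasts have mean $t$. So all these numbers have a common value $h(t)$.

"(a)⇒(b)". Suppose $x\in W_n\setminus R_n$. Let $\Omega$ consist of $\omega_L$, $\omega_H$ and further outcomes $\omega_1,\dots,\omega_n$ with $u(\omega_a)=x_a$. For small $\eta>0$, put
$$B(P)=\sum_aP_a(\omega_a)-n+\eta.\tag{9}$$
If $B(Q)>0$, then each $\mu(Q_a)$ is within $\eta$ of $x_a$, so all actions are shortlisted. We may therefore set $\ell_Q=B$ if $B(Q)>0$, and $\ell_Q=0$ otherwise. This DSR is proper, with value $\max\{0,B\}$. The value is positive when each $a$ yields $\omega_a$ with certainty, but zero at the two-point belief with the same means. This contradicts (a).

Next suppose $(t,\dots,t)\notin R_r$. Since $R_r$ is closed, we may take $t>0$. Let $x=(t,\dots,t)\in W_n$. If $\kappa(x)=1$, Lemma 4 would give $x_{\le r}\in F_r(t)$. Taking $w=(1,\dots,1)$ in (1) would then make $x_{\le r}$ a limit of points of $R_r$, which is impossible. Hence $\kappa(x)\ge2$.

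Take the DSR from Theorem 6(i). Under (a), its value is constant on the segment from $P=(\tau_t,\dots,\tau_t)$ to $(\tau_t,\tau_0,\dots,\tau_0)$. The midpoint is then an optimal report for $P$. Its second mean is $t/2\ne t$, contradicting Theorem 6(i).

It remains to prove the last assertions. The function $h(t)=G(\tau_t,\dots,\tau_t)$ is convex and continuous. For $t'>0$, the function $t\mapsto G(\tau_{t'},\tau_t,\dots,\tau_t)=h(\max\{t,t'\})$ is convex and constant on $[0,t']$. It follows that $h$ is non-decreasing.

Near $Q$ we have $G(P)=h(\mu(P_a))$. So on the slice $\{P:\mu(P_a)=\hat\mu\}$, the affine function $\ell_Q$ has a local maximum at the relative interior point $Q$. It is therefore constant on the slice, and hence an affine function of $\mu(P_a)$ alone. Its slope is a subgradient of $h$ at $\hat\mu$. Evaluating $\ell_Q$ at point masses gives (8). $\square$

Condition (b) holds for $k\equiv1$. Suppose in addition that scores depend only on the reported mean and the realized utility $y$. Then (8) reads
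$$s(\hat\mu,y)=f(\hat\mu)(y-\hat\mu)+\int_0^{\hat\mu}f(t)\,dt+C$$
with $f$ nonnegative and non-decreasing. Letting $\Omega$ range over finite sets of utility levels recovers the formula in Theorem 3 of Oesterheld and Conitzer (2019).

#### 2.5.2 Which shortlist to pick

For many rules, recursion (1) is easy to solve. Call a shortlist rule a *cutoff rule* if each $R_r$ is closed under lowering the last entry, and if $x_{\le r}\in R_r$ implies $x_{\le r+1}\in R_{r+1}$ for all $x\in W_n$ and $2\le r<n$.

**Corollary 8.** *Under a cutoff rule, $\kappa(x)$ is the least $j$ with $x_{\le j+1}\in R_{j+1}$, or $n$ if there is none. All profiles are direct, so the two parts of Theorem 6 match at every belief.*

**Proof.** Let $p\in W_j$ with $j<n$. If no point of $R_{j+1}$ extends $p$, then $F_r(p)$ is empty for all $r>j$. Otherwise, the last entries of these points form an interval $[0,t]$. We claim that for $r>j$,
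$$Z_r(p)=F_r(p)=\{x\in W_r:x_{\le j}=p,\ x_{j+1}\le t\}.$$
The formula for $Z_r(p)$ follows by induction from the cutoff property. The set $F_r(p)$ contains $Z_r(p)$. It is no larger, as we see by taking $w$ to be $j+1$ ones followed by zeros. The corollary follows from the case $r=n$. $\square$

The following are all cutoff rules, for $0<\varepsilon,\theta<1$.

| Shortlist | $R_r$ | Depth | Contested |
|---|---|---|---|
| 1. The best $K<n$ actions | $\emptyset$ for $r\le K$, otherwise $W_r$ | $K$ | always |
| 2. Means above $x_1-\varepsilon$ | $\{x_r\le x_1-\varepsilon\}$ | $k(x)$ | never |
| 3. Rule 2, capped at two actions ($n\ge3$) | as in rule 2 for $r=2$, otherwise $W_r$ | $k(x)$ | iff the depth is 2 |
| 4. Means at least the average | $W_r$ | $1$ | always |
| 5. The fewest best actions whose means sum to more than $\theta\sum_i x_i$ (all actions if $x=0$) | $\{\theta x_r\le(1-\theta)\sum_{i<r}x_i\}$ | less than $1/(1-\theta)$ | always if $\theta\le\frac12$ |

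For rules 1, 4 and 5, the sets $\{k\le j\}$ are open in $W_n$, which gives the condition at ties. For rules 2 and 3, mix a profile with a little of a tie-free profile $v$ that has $v_1=1$ and $v_2\le1-\varepsilon$.

The sets $R_r$ are immediate for rules 1–3. For rule 4, extend any $x\in W_r$ with $x_1>x_r$ by copies of $x_r$, which puts $x_r$ below average. For rule 5, extend by zeros. Under that rule, a depth $j\ge2$ requires $\theta x_j>(1-\theta)(j-1)x_j$, which gives the stated bound.

Rule 3 shows how little randomization is needed to get beyond the mean. The principal is deterministic unless the runner-up is within $\varepsilon$ of the best action, and even then she may give it arbitrarily small probability. Yet she elicits the entire forecast for the best action whenever that action is unique. Under rule 2 she elicits the entire forecast for every shortlisted action.

Long lists, by contrast, need not help. Rule 4 satisfies Theorem 7(b), and so does rule 5 for $\theta\le\frac12$. Rule 5 is an analogue of nucleus sampling (Holtzman et al., 2020). With $\theta=0.9$ it can shortlist about $0.9n$ actions, while its depth never exceeds nine.

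#### 2.5.3 A profile that is not direct

Let $n=3$. Put $k(x)=1$ if $x_2<0.8$ and $x_3<0.2$, and $k(x)=3$ otherwise. The point $z=(1,0.6,0.2)$ belongs to $Z_3(1)$. For $x=(1,0.4,0.4)$ we have $w\cdot x\le w\cdot z$ for all $w\in C_3$. So $x$ has depth 1, although the principal randomizes over all actions at every profile near $x$. What can be elicited at a profile thus depends on the decision rule far away from it.

This example also shows why Theorem 6(ii) needs its last condition. Suppose some outcome $\omega$ has utility $0.4$, and use the bet (9) on the outcomes $(\omega_H,\omega,\omega)$. An expert who is certain of these outcomes strictly prefers to take the bet. An expert with the two-point belief of the same means strictly prefers to decline it. The two beliefs share no optimal report.

### 2.6 Related work

#### 2.6.1 Deterministic principals

Othman and Sandholm (2010) study the choice of a best reported action with two outcomes. Oesterheld and Conitzer (2019) treat arbitrary finite outcome sets, and their setting is our case $k\equiv1$. Equation (7) adapts their argument that equally good recommendations must earn equal expected scores. Pęski and Stewart (2025) ask a related question: which beliefs can be elicited from a decision maker without distorting his choice.

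#### 2.6.2 Chen, Kash and coauthors

Chen and Kash (2011) and Chen et al. (2014) describe the proper scoring rules for an arbitrary decision rule by convex functions and subgradients (see also Frongillo and Kash, 2021). They also show that eliciting everything calls for full support. We use their convex viewpoint and their division by action probabilities.

Under partial support, their description requires subgradients that ignore the excluded actions. It does not say how much strict convexity is compatible with that requirement. Theorem 6 addresses this question for shortlist rules. For $k\equiv n$, all $R_r$ are empty and all actions are leading, so part (i) recovers their possibility result.

#### 2.6.3 Partial support with several experts

Hudson (2025) elicits forecasts for the actions in a partial support through zero-sum competition between experts with identical beliefs. Hudson, Sosis and Petrov (2026) use joint scoring to elicit decision-relevant partitions of outcomes. Our rule 2 obtains honest forecasts on a partial support from one expert, although our scores use the principal's utility function and Hudson's do not.

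York, Dahleh and Parkes (2021) study lending with binary outcomes. They give a threshold mechanism that is strictly proper above the threshold. With a limited number of loans, they obtain strictness from each recommender's uncertainty about the others' reports.

#### 2.6.4 Random offers

Eliciting a value through randomly priced offers goes back to Becker, DeGroot and Marschak (1964) and Savage (1971), and (3) uses this idea. What we add is the choice of admissible offers at each rank and the proof that they meet the obstruction (1) exactly.

## 3 Conclusion

For shortlist rules, the information a principal can secure is governed by the depth of a profile, which may be far below the length of her list. We have determined the finest partition of profiles that she can guarantee to elicit, and we have identified the shortlists that leave her with nothing but shares. For cutoff rules, and for all shortlist rules with two outcomes, the description is exact at every belief.

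Some questions remain. At profiles that are not direct, particular beliefs can reveal more than their pool, and we have not classified these beliefs. Our results concern the strictness of incentives and not their size, which matters in practice because payments grow as action probabilities shrink. Rules that favor particular actions, such as a status quo that is always on the list, also lie outside our model.
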